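# Bayesian Optimisation vs. Input Uncertainty Reduction: A Short Consistency Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the inputs of a simulator are estimated from data, a fixed budget has to cover both simulation and data collection. The BICO algorithm of Ungredda, Pearce and Branke divides the budget by one-step value of information, and its authors state that it finds the true best solution and the true inputs in the limit. We give a short convergence proof based on a telescoping sum and one inequality that holds at every iteration. BICO almost surely finds the best solution under its limiting input distribution. It finds the true inputs and the true best solution whenever it keeps querying sources that identify the inputs. The original argument uses this last condition implicitly, and we show that the statement is false without it, even with a squared exponential kernel and Gaussian data. Reserving a vanishing fraction of the budget for data collection restores the full conclusion.

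**Keywords:** Input Uncertainty, Value of Information, Knowledge Gradient, Consistency

## 1 INTRODUCTION

A solution chosen by simulation can disappoint for two reasons. The simulator may have been run too few times, or it may have been run with the wrong inputs. More simulations address the first problem and more real world data address the second. Ungredda, Pearce and Branke (2020), henceforth UPB, proposed Bayesian Information Collection and Optimisation (BICO) to choose between the two. At each iteration it takes the action with the greatest expected gain in predicted performance per unit cost.

The main theoretical claim of UPB is consistency: with finitely many solutions, continuous parameters and an unlimited budget, BICO learns the best solution $x^*$ and the true parameter $a^*$. The argument has three conclusions.

1. The value of every action tends to zero.
2. The recommendation becomes optimal on average over the parameter posterior.
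3. As the number $m$ of real observations tends to infinity, $a^*$ and $x^*$ are learned.

We prove all three in about a page, using none of UPB's propositions. The third needs care, because $m$ is chosen by the algorithm and need not grow with the budget. **Read as an unconditional guarantee for BICO, the claim is false, so we cannot prove it in that form.** We give a counterexample within UPB's own model, and we prove the unconditional guarantee for BICO with occasional compulsory queries.

Section 2 reviews earlier proofs and Section 3 fixes the assumptions. Section 4 recalls the algorithm and states the convergence results. Section 5 presents the counterexample and Section 6 concludes. All proofs are in the Appendix.

## 2 LITERATURE REVIEW

Frazier, Powell and Dayanik (2009) prove consistency of the Knowledge Gradient (KG) for finitely many correlated alternatives. Frazier and Powell (2011) give a general sufficient condition for a policy to take every type of measurement infinitely often. Bect, Bachoc and Ginsbourger (2019) treat continuous Gaussian processes, using the fact that residual uncertainty is a supermartingale. Our Proposition 1 is their idea with costs included.

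For a fixed input distribution, Toscano-Palmerin and Frazier (2018) prove consistency when the objective is a finite sum, and UPB build on their proof. Buckingham, Couckuyt and Branke (2024) allow a continuous input distribution and a second decision stage. Their proof, like those of Bect et al. and UPB, constructs a limiting posterior mean and kernel. It then passes the acquisition function to the limit and analyses a posterior under which no simulation has any value.

It is well known that a single observation can have little or no value even though many observations would be useful. Tolpin and Shimony (2009) and Liang, Mu and Syrgkanis (2017) give examples in which myopic rules stall. Under input uncertainty, Song and Kim (2025) and Wang and Zhou (2025) prove consistency of other allocation procedures. Song and Kim impose minimum sampling fractions, and our Corollary 1 uses the same standard device of forced sampling.

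In this work, the analysis of the limiting Gaussian process is replaced by a finite-time inequality, Proposition 2. Comparing two solutions in order to show that KG is positive is a familiar step in the proofs above. What we add is a quantitative version, obtained by writing the variance of their difference as an average of covariances with single simulations. Theorem 1 then needs no limiting kernel, no continuity of the acquisition function and only real-valued martingales. The identification of $a^*$ follows Doob (1949).

## 3 PROBLEM FORMULATION

Let the solution space $X$ be finite and the parameter space $A\subset\mathbb R^J$ be compact. Two kinds of action are available.

- A simulation at $z=(x,a)\in X\times A$ costs $c_f>0$. It returns $\theta(z)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma\ge0$.
- A query to a source $s$ in a finite set $S$ costs $c_s>0$. It returns a scalar or vector with known likelihood and distribution function $F_s(\cdot\mid a^*)$. Given $a^*$, these observations are independent of each other, of $\theta$ and of the simulation noise.

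A set of sources *identifies the parameter* if any two distinct points of $A$ give different distributions for at least one source in the set. A recommendation $x$ is judged by its opportunity cost
$$OC(x)=\max_{x'\in X}\theta(x',a^*)-\theta(x,a^*).$$

## 4 THE BICO ALGORITHM

### 4.1 Statistical Models

The target function $\theta$ is a Gaussian process with continuous paths and kernel $k$. The parameter $a^*$ is independent of $\theta$ and has prior $\pi$. Probabilities refer to this joint model, except in Proposition 3, where $a^*$ is fixed. As in UPB's convergence argument, the hyperparameters are held fixed and values of information are computed exactly.

Write $\|\cdot\|$ for the supremum norm. A continuous Gaussian process on a compact set satisfies $\mathbb E\|\theta\|^2<\infty$ (Fernique 1970). We can therefore fix $\kappa>0$ with $k(z,z)+\sigma^2\le\kappa^2$ for all $z$.

Let $\mathscr H_t$ be the $\sigma$-field generated by a finite initial data set and the first $t$ iterations, and let $\mathscr H_\infty$ be generated by the whole run. A subscript $t$ on $\mathbb E$, $\operatorname{Var}$ or $\operatorname{Cov}$ denotes conditioning on $\mathscr H_t$. Actions are measurable functions of past data, so the likelihood is a function of $\theta$ times a function of $a^*$. Hence $\theta$ and $a^*$ remain independent given $\mathscr H_t$.

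The posterior of $\theta$ is Gaussian, with mean $\mu_t$ and kernel $k_t$, and $k_t(z,z)\le k(z,z)$. The posterior of $a^*$ is denoted by $\pi_t$, including for $t=\infty$.

### 4.2 Predicted Performance

The true and predicted performances of $x$, averaged over the current parameter posterior, are
$$W_t(x)=\int\theta(x,a)\,\pi_t(da),\qquad G_t(x)=\int\mu_t(x,a)\,\pi_t(da).$$
By conditional independence and Fubini's theorem,
$$G_t(x)=\mathbb E_t\,\theta(x,a^*)\qquad\text{and}\qquad G_t(x)=\mathbb E_tW_t(x).\tag{1}$$
The recommendation $x_t$ is a maximiser of $G_t$, and we write $G_t^*=G_t(x_t)$.

### 4.3 Value of Information

The value of an action $u$ with cost $c_u$ is
$$\operatorname{VoI}^t(u)=\frac1{c_u}\,\mathbb E_t\big[G^*_{t+1}-G^*_t\;\big|\;u\text{ is taken next}\big].$$
It is non-negative by (1) and Jensen's inequality. For a simulation at $z$, Gaussian conditioning gives
$$G_{t+1}(x)=G_t(x)+\frac{\operatorname{Cov}_t(W_t(x),\theta(z))}{\sqrt{k_t(z,z)+\sigma^2}}\;Z,\tag{2}$$
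where $Z$ is standard normal given $\mathscr H_t$ and is the same for every $x$. The fraction is read as zero if its denominator vanishes.

### 4.4 Algorithm

BICO takes an action attaining $V_t=\sup_u\operatorname{VoI}^t(u)$. Attaining a fixed positive fraction of $V_t$ would serve equally well in the proofs.

We require this rule only at iterations in a deterministic infinite set $T$, and allow any action at other iterations. BICO itself is the case $T=\{0,1,2,\dots\}$. An unlimited budget corresponds to $t\to\infty$.

### 4.5 Properties of BICO

Predicted performance cannot rise without bound, so the values of the best actions are summable.

**Proposition 1.** *Almost surely, $\sum_{t\in T}V_t<\infty$.*

On the other hand, some simulation is valuable as long as a comparison with the recommended solution remains uncertain. Define
$$\Delta_t(x)=G_t^*-G_t(x),\qquad v_t(x)=\operatorname{Var}_t\big(W_t(x)-W_t(x_t)\big).$$

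**Proposition 2.** *For every $t$ and $x$, with the expectation taken over $Z\sim N(0,1)$ only,*
$$c_fV_t\;\ge\;\mathbb E_Z\Big(\frac{v_t(x)}{2\kappa}\,Z-\Delta_t(x)\Big)^+.$$

Together these force $v_t(x)$ to zero along $T$, which gives the main result.

**Theorem 1.** *The following hold almost surely.*

1. *The value of information tends to zero along $T$, uniformly over all actions.*
2. *The posteriors $\pi_t$ converge weakly to $\pi_\infty$, the functions $G_t$ converge to a limit $G_\infty$, and for all large $t$,*
$$x_t\in\operatorname*{argmax}_xG_\infty(x)=\operatorname*{argmax}_x\int\theta(x,a)\,\pi_\infty(da).$$
3. *If the sources queried infinitely often identify the parameter, then $\pi_\infty=\delta_{a^*}$ and $OC(x_t)=0$ for all large $t$.*

The condition in part 3 is cheap to enforce.

**Corollary 1.** *Suppose $S$ identifies the parameter. Query the sources in rotation at iterations $1,4,9,\dots$, and follow BICO otherwise. Then almost surely $\pi_t\to\delta_{a^*}$ and $OC(x_t)=0$ for all large $t$.*

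This is Theorem 1 with $T$ the set of remaining iterations. Finally, the true parameter need not be drawn from the prior.

**Proposition 3.** *Fix any $a^*\in A$, draw $\theta$ from its prior and run the same algorithm, assuming that Bayes' formula for $\pi_t$ stays well defined. Almost surely on the event that $\pi_t\to\delta_{a^*}$ weakly, $OC(x_t)=0$ for all large $t$.*

UPB's experiments use a uniform prior on a box and one Gaussian source per coordinate. If every source is queried infinitely often, $\pi_t$ is then a product of truncated normals whose locations tend to the coordinates of $a^*$ and whose scales tend to zero. In that setting Corollary 1 therefore holds for every fixed $a^*$.

## 5 RESULTS AND DISCUSSION

### 5.1 BICO Can Stop Collecting Data

The condition in Theorem 1(3) cannot be dropped, either for $a^*$ or for $x^*$. Consider the following instance, with arbitrary positive costs and arbitrary $\sigma,\sigma_0,\ell,\tau>0$.

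- The spaces are $X=\{0,1\}$ and $A=[-1,1]$, and $\pi$ is uniform.
- There is one source, which returns $r\sim N(a^*,\tau^2)$ and so identifies the parameter.
- The process $\theta$ has mean zero and kernel $k(z,z')=\sigma_0^2\exp(-|z-z'|^2/2\ell^2)$.
- The initial data are simulations on a design, chosen in advance, with at least three distinct values of $a$. Any Latin hypercube of three or more points qualifies.

**Theorem 2.** *In this instance, with positive probability, BICO never queries the source and $OC(x_t)$ equals the same positive number for all $t$.*

The failure occurs when solution 1 is better on a short interval containing $a^*$ and much worse away from it. No single observation can place enough posterior mass on that interval to change the recommendation. A query is then worth exactly zero, while some simulation always has positive value. The model is correctly specified, and tie-breaking plays no part. We make no claim that the failure probability is large.

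### 5.2 Comparison with the Original Argument

Theorem 1(1) gives the conclusion of UPB's Proposition 3 for all actions, whether or not they are repeated. This matters because, in a continuum of actions, none need be repeated. Parts 2 and 3 give the two conclusions of their Proposition 4, whose proof lets $m\to\infty$.

To deal with a source whose value is zero at finite $m$, UPB's Proposition 5 asserts that a further observation would leave the parameter posterior unchanged. Its proof treats an equality obtained for the current posterior mean as if it held for every posterior mean. In Theorem 2 the source has zero value although any observation would change the posterior.

## 6 CONCLUSION

The convergence of BICO rests on two facts. Values of information are summable, and any uncertainty about a difference in average performance gives some simulation a definite value. The second fact holds because the Gaussian update (2) is unbounded and can overturn any lead. A data query only reweights the current posterior mean, and may be unable to overturn a lead at all. BICO therefore always solves the averaged problem, but it can miss the true optimum unless data collection is kept going.

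It would be useful to know whether valuing batches of queries, as Tolpin and Shimony (2009) do for selection problems, removes the need for a compulsory schedule.

## A APPENDIX

### A.1 BICO Convergence

This section contains the whole proof of Theorem 1. We use the strong law of large numbers and Lévy's theorem, which states that $\mathbb E_tY\to\mathbb E[Y\mid\mathscr H_\infty]$ almost surely for every integrable $Y$.

*Proof of Proposition 1.* Let $c>0$ be the smallest cost. By the definition of VoI, the increment $\mathbb EG^*_{t+1}-\mathbb EG^*_t$ is non-negative for every $t$, and is at least $c\,\mathbb EV_t$ for $t\in T$. By (1), $|\mathbb EG_t^*|\le\mathbb E\|\theta\|$. Summing the increments gives
$$c\,\mathbb E\sum_{t\in T}V_t\le2\,\mathbb E\|\theta\|<\infty.\qquad\square$$

*Proof of Proposition 2.* We may assume $v_t(x)>0$, since otherwise the right-hand side is zero. Put $\gamma(z)=\operatorname{Cov}_t(W_t(x)-W_t(x_t),\theta(z))$. By the definition of $W_t$ and Fubini's theorem,
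$$v_t(x)=\int\big[\gamma(x,a)-\gamma(x_t,a)\big]\,\pi_t(da).$$
Hence $|\gamma(z)|\ge v_t(x)/2$ for some $z$. By (2), simulating at this $z$ gives
$$G_{t+1}(x)-G_{t+1}(x_t)=bZ-\Delta_t(x)\qquad\text{with}\qquad|b|\ge\frac{v_t(x)}{2\kappa}.$$
Keeping only $x$ and $x_t$ in the maximum,
$$G^*_{t+1}\ge G_{t+1}(x_t)+\big(bZ-\Delta_t(x)\big)^+.$$
The first term has conditional mean $G^*_t$. The conditional mean of the second is even in $b$ and non-decreasing in $|b|$. $\square$

*Proof of Theorem 1.* Part 1 follows from Proposition 1.

*Part 2.* By (1) and Lévy's theorem, $G_t$ converges to a finite limit $G_\infty$. Applying the same theorem to $\varphi(a^*)$, for $\varphi$ in a countable dense subset of $C(A)$, shows that $\pi_t\to\pi_\infty$ weakly. Since $\theta$ is continuous, $W_t(x)\to W_\infty(x):=\int\theta(x,a)\,\pi_\infty(da)$.

On almost every path, the gaps $\Delta_t(x)$ are therefore bounded by some $K$. Whenever $v_t(x)\ge\delta>0$, Proposition 2 gives
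$$c_fV_t\ge\mathbb E_Z\Big(\frac{\delta}{2\kappa}Z-K\Big)^+>0.$$
By part 1 this happens for only finitely many $t\in T$. So $v_t(x)\to0$ almost surely along $T$.

Let $e_t=W_t-G_t$. By (1), $e_t(x)-e_t(x_t)$ has conditional mean zero and conditional variance $v_t(x)$. Chebyshev's inequality gives, for all $\varepsilon,\delta>0$,
$$\mathbb P\big(|e_t(x)-e_t(x_t)|>\varepsilon,\ v_t(x)\le\delta\big)\le\delta/\varepsilon^2.\tag{3}$$
Hence $e_t(x)-e_t(x')\to0$ in probability along $T$, for all $x$ and $x'$. As $e_t\to W_\infty-G_\infty$ almost surely, this limit is constant on $X$. So $W_\infty$ and $G_\infty$ have the same maximisers. Because $X$ is finite and $G_t\to G_\infty$, the recommendation $x_t$ is one of them for all large $t$.

*Part 3.* Regard each source as revealing, in order, a sequence that is i.i.d. given $a^*$. Fix $s$ and a point $q$ with rational coordinates. Let $Q_s\in\mathscr H_\infty$ be the event that $s$ is queried infinitely often. On $Q_s$, the strong law shows that $F_s(q\mid a^*)$ equals the limiting empirical frequency $\hat F$ of $\{r\le q\}$, which is $\mathscr H_\infty$-measurable. Conditioning on $\mathscr H_\infty$,
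$$\mathbb E\Big[\mathbf 1_{Q_s}\int|F_s(q\mid a)-\hat F|\,\pi_\infty(da)\Big]=\mathbb E\Big[\mathbf 1_{Q_s}|F_s(q\mid a^*)-\hat F|\Big]=0.$$
There are countably many pairs $(s,q)$. So, almost surely, $\pi_\infty$ is concentrated on those $a$ with $F_s(\cdot\mid a)=F_s(\cdot\mid a^*)$ for every source queried infinitely often. If these sources identify the parameter, then $\pi_\infty=\delta_{a^*}$, and part 2 gives $OC(x_t)=0$ for all large $t$. $\square$

### A.2 Convergence for a Fixed True Parameter

*Proof of Proposition 3.* With $a^*$ fixed, the posterior of $\theta$ is unchanged. Hence the identity $G_t=\mathbb E_tW_t$, Proposition 2 and (3) all remain valid. We need new arguments only for the convergence of $G_t$ and $V_t$.

Lévy's theorem also holds, almost surely and in $L^1$, for integrable random elements of a separable Banach space (Neveu 1975, Chapter V). Applied to $\theta\in C(X\times A)$, it gives a continuous $\mu_\infty$ with $\|\mu_t-\mu_\infty\|\to0$ almost surely and in mean. On the event $\Omega_0=\{\pi_t\to\delta_{a^*}\}$, it follows that
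$$G_t(x)\to\mu_\infty(x,a^*),\qquad W_t(x)\to\theta(x,a^*).$$

Under the predictive distribution used to value a query, $\pi_{t+1}$ averages to $\pi_t$. Therefore
$$c_s\operatorname{VoI}^t(s)\le\int\max_x\mu_t(x,a)\,\pi_t(da)-G_t^*,$$
and the right-hand side tends to zero on $\Omega_0$. If a simulation is chosen at $t\in T$, then $c_fV_t\le\mathbb E_t\|\mu_{t+1}-\mu_t\|$, and this bound tends to zero in mean.

Thus $\mathbf 1_{\Omega_0}V_t\to0$ in probability along $T$, and hence almost surely along a deterministic infinite subset $T'$. The last two paragraphs of the proof of Theorem 1(2) now apply on $\Omega_0$, with $T'$ in place of $T$ and $W_\infty=\theta(\cdot,a^*)$. $\square$

### A.3 Failure Without Continued Data Collection

*Proof of Theorem 2.* Condition on the locations of the initial design. Put $d=\theta(1,\cdot)-\theta(0,\cdot)$ and $d_t=\mathbb E_td$. Let $\pi^r$ be the parameter posterior after a single observation $r$. Its density on $[-1,1]$ is proportional to $\exp(-(r-a)^2/2\tau^2)$.

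*Step 1: a condition under which BICO simulates.* Suppose no query has been made by iteration $t$, and
$$\int d_t\,d\pi^r<0\quad\text{for every }r\in\mathbb R.\tag{4}$$
Then solution 0 would be recommended after any observation. It is also recommended now, because $\pi$ is the predictive average of the $\pi^r$. A query therefore has value $(\mathbb E_tG_{t+1}(0)-G_t(0))/c_s=0$.

Let $D=\int d\,d\pi$, which has positive prior variance, and let $z_1,\dots,z_n$ be the points simulated so far. The Gaussian posterior variance formula can be written as
$$v_t(1)=\min_{w\in\mathbb R^n}\Big\{\operatorname{Var}\Big(D-\sum_iw_i\theta(z_i)\Big)+\sigma^2|w|^2\Big\},$$
where the variance is under the prior with the $z_i$ held fixed. The minimum is attained, and the expression is positive both for $w=0$ and for $w\neq0$. So $v_t(1)>0$, and Proposition 2 gives $V_t>0$. Hence BICO simulates.

*Step 2: the initial data can satisfy (4) with any margin.* Let $a_i$ be the parameter coordinates of the initial design. The posterior mean formula gives
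$$d_0=\sum_i\beta_i\varphi_i,\qquad\varphi_i(a)=\exp\Big(\frac{2aa_i-a^2}{2\ell^2}\Big),$$
$$\beta_i=\pm\,\sigma_0^2\big(1-e^{-1/2\ell^2}\big)e^{-a_i^2/2\ell^2}\big[(\mathbf K+\sigma^2\mathbf I)^{-1}Y\big]_i.$$
Here $\mathbf K$ is the kernel matrix of the design, $Y$ is the vector of initial outputs, and the sign depends on the solution simulated. Thus $\beta$ is a non-degenerate Gaussian vector.

Label three design points so that $a_1<a_2<a_3$, and write $a_2=\lambda a_1+(1-\lambda)a_3$. By strict convexity of the exponential,
$$g=\varphi_2-\lambda\varphi_1-(1-\lambda)\varphi_3$$
vanishes at $0$ and is negative elsewhere. The function $r\mapsto\int g\,d\pi^r$ is continuous and negative, and tends to $g(\pm1)<0$ as $r\to\pm\infty$. Its supremum is therefore negative.

Adding a small positive multiple of $\varphi_2$ to $g$ keeps this supremum negative and makes the value at $0$ positive. After rescaling, we obtain a function $h$ in the span of the $\varphi_i$ and an open interval $I\subset A$ containing $0$ such that
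$$h\ge3\ \text{ on }I,\qquad\int h\,d\pi^r\le-3\ \text{ for every }r.$$
Since $\beta$ has full support, the event $E_L=\{\|d_0-Lh\|\le L\}\in\mathscr H_0$ has positive probability for every $L>0$.

*Step 3: the margin can last for ever.* The Gaussian residual $d-d_0$ is independent of $\mathscr H_0$, and $R=\|d-d_0\|$ is integrable. Moreover $\|d_t-d_0\|\le\mathbb E_tR$, and $\mathbb E_tR$ is a non-negative martingale. Markov's inequality and Doob's maximal inequality give
$$\mathbb P\Big(R>L\ \text{ or }\ \sup_t\|d_t-d_0\|>L\;\Big|\;\mathscr H_0\Big)\le\frac{2\,\mathbb ER}{L}.$$
Also $\mathbb P(a^*\in I\mid\mathscr H_0)=\pi(I)$. Choose $L=4\,\mathbb ER/\pi(I)$. Then, with probability at least $\mathbb P(E_L)\,\pi(I)/2>0$,
$$a^*\in I,\qquad\|d-Lh\|\le2L,\qquad\|d_t-Lh\|\le2L\ \text{ for all }t.$$

On this event, $\int d_t\,d\pi^r\le-L$ for all $t$ and $r$. By Step 1 and induction, BICO never queries the source and always recommends solution 0. Yet $OC(0)=d(a^*)\ge L>0$. $\square$
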